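# The Exact Price of Covariance Matrix Estimator Selection Beyond the Frobenius Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance matrix estimators are often judged in the spectral norm, but the theory of choosing among them by cross-validation concerns the Frobenius norm. We determine what validation can achieve under the spectral norm. Given $n$ validation observations and an arbitrary library whose best loss is $L_*$, we construct a selector whose loss is, to first order, at most
$$\min\{3L_*,\;L_*+\tau\}.$$
Here $\tau$ is an explicit fourth-moment functional, asymptotic to $\|\Sigma\|_F/\sqrt n$ for high-dimensional Gaussian and many other distributions. The finite-sample bound assumes only bounded kurtosis, and the ambient dimension enters through logarithms. No selector improves on this curve at any point, even with two candidates and Gaussian data. We then classify the unitarily invariant norms that admit asymptotically optimal selection when the dimension $J$ is proportional to $n$. The classification is the same for the covariance matrix, the precision matrix, and every other nonconstant smooth function of $\Sigma$. In particular, the Schatten $p$-norm admits such selection if and only if $p=o(\log J)$.

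*Keywords:* covariance matrix estimation; cross-validation; oracle inequality; precision matrix; spectral norm; U-statistics

## 1 Introduction

Principal component analysis, and the many methods built on it, need a covariance estimate that is accurate in every direction. The relevant measure of error is therefore the spectral norm. In high dimensions the sample covariance matrix does poorly by this measure. The analyst must then choose among thresholding (Bickel and Levina, 2008), tapering (Cai et al., 2010), shrinkage (Ledoit and Wolf, 2004), factor-based (Fan et al., 2013) and other estimators.

Boileau et al. (2021) proposed making this choice by cross-validation over an arbitrary library, and proved an oracle inequality for the Frobenius loss. They suggested that this loss might stand in for the spectral norm, and asked for analogous results for other losses and for the precision matrix. There are two obstacles. The two norms prefer different estimators, even within the tapering family (Cai et al., 2010). Also, their framework estimates a risk by averaging an observation-level loss, and the spectral error is not such an average.

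Existing work gives partial answers. Fang et al. (2016) compare spectral-norm cross-validation schemes by simulation, and Cai and Yuan (2012) obtain rate adaptivity for bandable matrices. For arbitrary libraries, two general arguments are available. Choosing the candidate nearest to the validation sample covariance $S$ costs at most $2\|S-\Sigma\|$, a quantity governed by the effective rank $\operatorname{tr}\Sigma/\|\Sigma\|$ (Koltchinskii and Lounici, 2017). The minimum distance method of Yatracos (1985) and Devroye and Lugosi (2001) carries over from density estimation with a much smaller remainder, but triples the loss. For densities, that factor cannot be improved with a dimension-free sample size (Bousquet et al., 2019). Neither argument identifies the best attainable loss.

We identify it, including the constants. The additive price of selection is governed by the *stable* rank, which can stay bounded while the effective rank far exceeds the sample size. The factor 3 is optimal until the oracle loss reaches half of this price, and the additive bound is optimal from there on. We also give a necessary and sufficient condition on a unitarily invariant norm for the price to vanish in the proportional regime.

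The methods draw on three lines of work.

- Li et al. (2014) and Kong and Valiant (2017) estimate $\operatorname{tr}\Sigma^k$ by averaging over cycles of distinct observations. Kong and Valiant's bound assumes independent components and carries a factor $k^{O(k)}$. We need the exact exponential rate at logarithmic degree, with arbitrary matrices inserted in the cycle and no independence between coordinates.
- Self-avoiding walks reach sharp thresholds in planted models (Hopkins and Steurer, 2017; Ding et al., 2020). We borrow the idea of classifying pairs of walks by their shared edges. Our error matrix is arbitrary, and we must also prevent noise from cancelling its signal.
- Our lower bounds use the detection threshold for spiked covariances (Baik et al., 2005; Onatski et al., 2013; Perry et al., 2018) and moment matching (Lepski et al., 1999).

Related problems include minimax estimation under unitarily invariant norms (Ma and Wu, 2015) and estimation of the spectrum of a quantum state (Fanizza et al., 2026; Bakshi et al., 2026).

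## 2 Problem Formulation and Background

The data are i.i.d. copies of a mean-zero vector $X\in\mathbb R^J$ with covariance $\Sigma\ne0$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{sr}(\Sigma)=\|\Sigma\|_F^2/\|\Sigma\|^2$ for the stable rank. The model is nonparametric.

**Assumption 1.** For some $\nu\ge1$ and all $v\in\mathbb R^J$, $\ \mathbb E(v^\top X)^4\le\nu\,(v^\top\Sigma v)^2$.

A cross-validation scheme consists of $V$ splits, chosen independently of the data. Each has a training set of size $n_0$ and a validation set of size $n$. Thus our $n$ is the $np_n$ of Boileau et al. (2021).

On each split, $K$ arbitrary estimators are fitted to the training set, giving symmetric matrices $A_1,\dots,A_K$. Let $L_k$ be the average over splits of $\|A_k-\Sigma\|$. The cross-validated oracle has loss $L_*=\min_kL_k$. A selector $\hat k$ is asymptotically equivalent to the oracle if
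$$L_{\hat k}/L_*\overset{P}{\longrightarrow}1. \tag{1}$$

Our results are expressed through
$$\tau^2=\frac1n\sup_{\|B\|_F\le1}\mathbb E\,(X^\top BX)^2 .$$

**Proposition 1.** *Under Assumption 1, $\|\Sigma\|_F^2\le n\tau^2\le\nu\|\Sigma\|_F^2$. If also*
$$\operatorname{Var}(X^\top BX)\le\kappa\|\Sigma\|^2\|B\|_F^2\quad\text{for all }B, \tag{2}$$
*then $n\tau^2\le\|\Sigma\|_F^2+\kappa\|\Sigma\|^2$.*

Gaussian vectors satisfy (2) with $\kappa=2$. Linear transformations of independent variables with bounded kurtosis satisfy it with a bounded $\kappa$. In these cases $\tau\sim\|\Sigma\|_F/\sqrt n$ as $\operatorname{sr}(\Sigma)\to\infty$.

## 3 Loss Functions and Estimator Selection

### 3.1 Proposed Selector

The selector takes a tolerance $\varepsilon\in(0,1)$ and a number $t$, intended as an upper bound for $\tau$. Put
$$\eta=\varepsilon/3,\qquad q=\lceil\log(2nJ)/\log(1+\eta)\rceil,$$
and let $r$ be the least even integer with $(1+\eta/4)^{r/2}\ge q^3$.

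Fix a split with validation observations $X_1,\dots,X_n$. For a symmetric matrix $A$, let $Y_i=X_iX_i^\top-A$. Write $\operatorname{ave}$ for the average over ordered tuples of distinct indices, and define
$$M_q=\operatorname{ave}\,Y_{i_1}\cdots Y_{i_q},\qquad W_r=\operatorname{ave}\,\operatorname{tr}\big(X_{i_1}X_{i_1}^\top X_{i_2}X_{i_2}^\top Y_{i_3}\cdots Y_{i_{r+2}}\big).$$
These are unbiased for $(\Sigma-A)^q$ and $\operatorname{tr}\{\Sigma^2(\Sigma-A)^r\}$. Our estimate of the spectral loss is
$$U(A)=\max\Big\{\|M_q\|^{1/q},\ \ t+\big(|W_r|/(nt^2)\big)^{1/r}\Big\}.$$
The first term detects a few large eigenvalues of $\Sigma-A$, and the second detects many. Set
$$N=n\min\{1,\ t^2/\|\Sigma\|^2\}.$$
If $t\ge\tau$, then $N\ge\min\{n,\operatorname{sr}(\Sigma)\}$.

**Proposition 2.** *Let Assumption 1 hold, let $t\ge\tau$, and let $A$ be any fixed symmetric matrix. There is $C=C(\varepsilon,\nu)$ such that, with probability at least $1-C(\log 2nJ)^CN^{-1/4}$,*
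$$(1-\eta)\|\Sigma-A\|\ \le\ U(A)\ \le\ (1+\eta)\big(\|\Sigma-A\|+t\big).$$

We combine $U$ with a minimum distance score. Let $v_{kl}=v_{lk}$ be a unit vector with $|v_{kl}^\top(A_k-A_l)v_{kl}|=\|A_k-A_l\|$. Divide the validation set into $\lceil24\log n\rceil$ equal blocks, discarding any remainder. Let $s_{kl}$ be the median of the block means of $(v_{kl}^\top X_i)^2$. Define
$$d_k=\max_l|s_{kl}-v_{kl}^\top A_kv_{kl}|,\qquad \ell_k=\max\Big\{d_k,\ \frac{U(A_k)}{1+\eta}-t\Big\}.$$
The selector $\hat k$ minimizes the average of $\ell_k$ over the splits. If $n$ is too small for these definitions, the output is arbitrary.

### 3.2 Optimality of the Cross-validated Selector

All proofs are in the Supplementary Material.

**Theorem 1.** *Let Assumption 1 hold and let $t\ge\tau$.*

***Finite-Sample Result.*** *There is $C=C(\varepsilon,\nu)$ such that, for every library, with probability at least $1-CVK(\log 2nJ)^CN^{-1/4}$,*
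$$L_{\hat k}\le\min\big\{3L_*,\ (1+\varepsilon)(L_*+t)\big\}+C\|\Sigma\|\sqrt{\frac{\log n}{n}}. \tag{3}$$

***High-Dimensional Asymptotic Result.*** *Let $K,V,\nu$ be fixed, and let $\min\{n,\operatorname{sr}(\Sigma)\}$ grow faster than every power of $\log nJ$. If $t/\tau\to1$ and $\varepsilon\to0$ slowly enough, then with probability tending to one,*
$$L_{\hat k}\le(1+o(1))\min\{3L_*,\ L_*+\tau\}+o(\tau). \tag{4}$$
*In particular, (1) holds whenever $\tau/L_*\to0$ in probability.*

The candidates need not be bounded, commute with $\Sigma$, or have any structure. The finite-sample result also covers small stable ranks: adding $\|\Sigma\|(\log 2nJ)^{C'}/\sqrt n$ to $t$ makes $N$ at least $\min\{n,(\log 2nJ)^{2C'}\}$.

Under (2), the input $t$ can be estimated without affecting the constant.

**Corollary 1.** *In the setting of the asymptotic result, suppose that (2) holds with fixed $\kappa$ and that $n_0\to\infty$. On each split let $\hat F$ be the average of $(X_i^\top X_{i'})^2$ over distinct training observations, and use $t=(1+\varepsilon)(\hat F/n)^{1/2}$. Then (4) holds with $\|\Sigma\|_F/\sqrt n$ in place of $\tau$.*

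The whole curve in (4) is optimal.

**Theorem 2.** *For each $\varepsilon\in(0,1)$ there are $c>0$ and $d_0$ with the following property. Let $d=\min\{n,J\}\ge d_0$ and $a,t>0$. There are two fixed candidates such that, for every possibly randomized selector based on $n$ observations, some Gaussian distribution has*
$$\tau\le t,\qquad \operatorname{sr}(\Sigma)\ge(d-1)/4,\qquad L_*=a,$$
*and*
$$\mathbb P\big(L_{\hat k}\ge a+(1-\varepsilon)\min\{2a,t\}\big)\ge c .$$

Theorems 1 and 2 match for selectors that see the fitted matrices and one validation set. For selectors that also see the training data, Theorem 2 applies with $n_0+n$ in place of $n$. So no resampling scheme achieves (1) for all libraries when the dimension is proportional to the total sample size.

### 3.3 Other Losses and Other Parameters

Let $\|\cdot\|_{(J)}$ be a sequence of unitarily invariant norms, that is, symmetric norms of the singular values. Scale them so that $\|I\|_{(J)}=1$. For $\alpha\in(0,1)$, let $\phi_J(\alpha)$ be the norm of an orthogonal projection of rank $\lceil J^\alpha\rceil$.

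Fix $0<b_0<b_1$ and a nonconstant, continuously differentiable function $f$ on $[b_0,b_1]$. The target is now $f(\Sigma)$, and on a single split the loss is $L_k=\|A_k-f(\Sigma)\|_{(J)}$. The choice $f(x)=1/x$ gives the precision matrix.

**Theorem 3.** *Fix $\nu\ge3$, $K\ge2$ and $M>\max|f|$, and let $J/n\to m\in(0,\infty)$. Consider all distributions satisfying Assumption 1 with $b_0I\preceq\Sigma\preceq b_1I$, and all candidates with $\|A_k\|\le M$. The following are equivalent.*

1. *There are selectors for which $L_{\hat k}-L_*\to0$ in probability, uniformly over these distributions and candidates.*
2. *$\phi_J(\alpha)\to0$ for every $\alpha\in(0,1)$.*

When the condition holds, (1) follows whenever $L_*$ is bounded away from zero. When it fails, there is a Gaussian counterexample in which the candidates are two multiples of the identity.

## 4 Examples

**Schatten and Ky Fan norms.** For the normalized Schatten $p_J$-norm, $\phi_J(\alpha)=(\lceil J^\alpha\rceil/J)^{1/p_J}$. Optimal selection is therefore possible exactly when $p_J=o(\log J)$. For the average of the $k_J$ largest singular values, it is possible exactly when $\log k_J/\log J\to1$. In particular, precision matrix estimators can be selected optimally in the normalized Frobenius or nuclear norm even when $J>n$, with no sparsity assumption.

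**The Frobenius surrogate.** The candidates $\Sigma+J^{-1/4}I$ and $\Sigma+e_1e_1^\top$ have Frobenius losses $J^{1/4}$ and $1$. Their spectral losses are $J^{-1/4}$ and $1$. Even the Frobenius oracle thus loses a factor $J^{1/4}$ in the spectral norm.

**Stable rank and effective rank.** Let $X$ be Gaussian with $\Sigma=\operatorname{diag}(j^{-2/3})$ and $J=n^6$. With probability tending to one, $\|S\|\ge\operatorname{tr}S/n>2n+2$. The criterion $\|S-A\|$ then prefers $A=\Sigma+nI$ to $A=\Sigma$. Yet $\|\Sigma\|_F$ is bounded, so for any library of fixed size, Theorem 1 gives
$$L_{\hat k}\le(1+\varepsilon)L_*+(\log n)^{O(1)}/\sqrt n$$
with probability tending to one.

## 5 Discussion

Under the spectral norm, validation resolves losses down to $\tau$ and, in the worst case, no further. For Gaussian data with $\Sigma=I$ and $J\le n$, this is the size $\sqrt{J/n}$ of the largest spike that escapes consistent detection. Theorem 1 shows that no configuration of candidates is harder than this classical example. Theorem 3 shows that, among unitarily invariant norms, the only obstruction to optimal selection is sensitivity to $J^\alpha$ directions for some $\alpha<1$.

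The results have limitations. The benchmark is the cross-validated oracle, so they do not cover refitting on the full data. The mean is taken as known. With only four moments, our probability bound requires $K$ to be somewhat smaller than $N^{1/4}$. The selector can be computed in polynomial time for fixed $\varepsilon$ (Remark 1), but the exponent and constants are large, and we have not studied it numerically. A fast rule attaining (4) would be valuable.

## Supplementary Material: Proofs

We write $\|\cdot\|_{L^2}$ for the root mean square, $\|\cdot\|_{S_p}$ for the Schatten norms, and $(n)_j=n(n-1)\cdots(n-j+1)$.

**Proof of Proposition 1.** We have $\mathbb E(X^\top BX)^2=\{\operatorname{tr}(B\Sigma)\}^2+\operatorname{Var}(X^\top BX)$. This gives the lower bound and the last claim.

For the remaining bound, write $X=\Sigma^{1/2}\xi$ with $\xi$ in the range of $\Sigma$. Then $\mathbb E(v^\top\xi)^4\le\nu$ for unit $v$. A singular value decomposition, with the Minkowski and Cauchy–Schwarz inequalities, gives
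$$\|X^\top BX\|_{L^2}\le\nu^{1/2}\|\Sigma^{1/2}B\Sigma^{1/2}\|_{S_1}.$$
Let $P$ be an orthogonal projection. Apply this to $PB$, and use Hölder's inequality with exponents $4,2,4$. Since $\|\Sigma^{1/2}P\|_{S_4}^2=\|P\Sigma P\|_F\le\|P\Sigma\|_F$, we get
$$\mathbb E(X^\top PBX)^2\le\nu\|P\Sigma\|_F\|\Sigma\|_F\|B\|_F^2. \tag{5}$$
Take $P=I$. ∎

From here through the proof of Proposition 2, rescale $X$ so that $t=1$. Then $\|\Sigma\|_F^2\le n\tau^2\le n$. Put
$$\sigma=\max\{1,\|\Sigma\|\},\qquad h=\nu n,\qquad\theta=N^{-1/4},$$
and note that $N=n/\sigma^2\ge1$.

Let $T=\mathbb E X^{\otimes4}$, and let $\mathcal M=\mathbb E(X\otimes X)(X\otimes X)^\top$ be its $J^2\times J^2$ flattening. Then $\mathcal M\succeq0$ and $\|\mathcal M\|=n\tau^2\le n$. The Frobenius norm of a tensor is the Euclidean norm of its entries.

**Lemma 1.** *(a) $\|T\|_F\le h$, and the $J\times J^3$ flattening of $T$ has operator norm at most $\theta h$.*

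*(b) Let $P$ be an orthogonal projection, $Q=I-P$, and $\Pi=I-Q\otimes Q$. Then $\|\Pi\mathcal M\Pi\|\le2\nu\sqrt n\,\|P\Sigma\|_F$.*

*Proof.* (a) Let $X'$ be an independent copy of $X$. Then
$$\|T\|_F^2=\mathbb E(X^\top X')^4\le\nu\,\mathbb E(X^\top\Sigma X)^2\le\nu^2\|\Sigma\|_F^4\le h^2. \tag{6}$$
For a unit vector $u$, Hölder's inequality gives
$$\|T(u,\cdot,\cdot,\cdot)\|_F^2=\mathbb E\big[(u^\top X)(u^\top X')(X^\top X')^3\big]\le\nu^{1/2}\sigma h^{3/2}=\theta^2h^2.$$

(b) The range of $\Pi$ consists of the matrices $B$ with $QBQ=0$. For such $B$ we have $X^\top BX=X^\top PB'X$, where $B'=PB+PB^\top Q$ satisfies $\|B'\|_F\le\sqrt2\|B\|_F$. Apply (5). ∎

The next lemma is the main estimate. Its important feature is that the bound is polynomial in $j$. Put $Z_i=X_iX_i^\top-\Sigma$. For complex matrices $R_0,\dots,R_{j-1}$, define
$$H_j(R_0;R_1,\dots,R_{j-1})=\operatorname{ave}\,\operatorname{tr}\big(R_0Z_{i_1}R_1Z_{i_2}\cdots R_{j-1}Z_{i_j}\big).$$

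**Lemma 2.** *Let $\beta\ge1$. Suppose that all $R,R'$ among $R_1,\dots,R_{j-1}$ and their transposes satisfy*
$$\|R\|\le\beta,\qquad\|\mathcal M^{1/2}(R\otimes\overline{R'})\mathcal M^{1/2}\|\le n. \tag{7}$$
*Put $\gamma=\nu\beta^2$ and $G=2j\gamma^3$, and suppose that $G\theta^{1/2}\le1/2$. Then:*

*(a) $\mathbb E|H_1|^2\le\|R_0\|_F^2$, and $\mathbb E|H_j|^2\le6G^7\|R_0\|^2$ for $j\ge2$.*

*(b) If $R_0$ has rank at most one, then $\mathbb E|H_j|^2\le6G^7\theta\|R_0\|^2$ for $j\ge1$.*

*Proof.* For $j=1$, we have $\mathbb E|H_1|^2\le\mathbb E|X^\top R_0X|^2/n$. This is at most $\|R_0\|_F^2$. In the rank-one case it is at most $\nu\theta\|R_0\|^2$, by Lemma 1(a). Now let $j\ge2$.

*Step 1: reduction to pairs of paths.* For a permutation $\pi$ of $\{1,\dots,j\}$, put
$$F_\pi=(X_{\pi(j)}^\top R_0X_{\pi(1)})\prod_{a=1}^{j-1}X_{\pi(a)}^\top R_aX_{\pi(a+1)}.$$
Group the terms of $H_j$ by their set of indices. Each group has mean zero in each of its arguments, so distinct groups are orthogonal. By multilinearity, the sum of the traces with index set $\{1,\dots,j\}$ is obtained from $\sum_\pi F_\pi$ by centering in every argument. That operation is an orthogonal projection in $L^2$.

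The hypothesis on $G$ implies $j^2\le n$, so $(n)_j\ge n^j/2$. Therefore
$$\mathbb E|H_j|^2\le\frac{\mathbb E|\sum_\pi F_\pi|^2}{j!\,(n)_j}\le\frac2{n^j}\sum_\pi\big|\mathbb EF_{\rm id}\overline{F_\pi}\big|. \tag{8}$$

*Step 2: counting.* Call $1,2,\dots,j$ the red path and $\pi(1),\dots,\pi(j)$ the blue path. An edge of the red path is *shared* if its endpoints are also adjacent on the blue path. Let $b$ be the number of unshared red edges.

Deleting the unshared edges cuts the red path into $b+1$ intervals. The blue path is obtained by reordering these intervals and reversing some of them. The number of permutations with a given $b$ is thus at most
$$\binom{j-1}{b}(b+1)!\,2^{b+1}\le(2j)^{b+1}. \tag{9}$$

*Step 3: bounding one pair.* Divide $R_0$ by its norm and each other $R_a$ by $\beta$. Put $w=n/\beta^2$, so that $h=\gamma w$.

The expectation $\mathbb EF_{\rm id}\overline{F_\pi}$ is the contraction of a tensor network with a copy of $T$ at each of the $j$ vertices. Its edges are those of the two paths, together with one closing edge joining the ends of each path. Every edge carries a matrix of norm at most one.

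By Cauchy–Schwarz, contracting two tensors along any set of common indices gives a tensor whose Frobenius norm is at most the product of theirs. By induction, a network in which no edge joins a tensor to itself is bounded by the product of the Frobenius norms of its tensors and the operator norms on its edges. Before applying this bound, we make two reductions.

First, consider an interval with $p\ge1$ interior vertices. These vertices meet only shared edges. Together with the adjoining pairs of parallel edges, they form an operator
$$\mathcal K_0\mathcal M\mathcal K_1\cdots\mathcal M\mathcal K_p$$
between the two ends of the interval. Each $\mathcal K_a$ has the form $R\otimes\overline{R'}$. Split each $\mathcal M$ into two square roots and use (7). The operator has norm at most $\|\mathcal M\|w^{p-1}\le\gamma w^p$.

There are at most $b+1$ such operators. The remaining vertices are the ends of the intervals. There are at most $2(b+1)$ of them, each with Frobenius norm at most $\gamma w$.

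Second, at least $b-6$ unshared red edges avoid the vertices $1,j,\pi(1),\pi(j)$. They lie on a path, so we may choose at least $(b-6)_+/2$ of them that are pairwise disjoint. A chosen edge is the only direct connection between its endpoints: they lie in different intervals, are not blue neighbors, and meet no closing edge. Contract each chosen edge. By Lemma 1(a), the resulting tensor has Frobenius norm at most $\theta h\cdot h$, which gains a factor $\theta$.

No edge of the reduced network joins a tensor to itself. Undoing the normalization gives
$$\big|\mathbb EF_{\rm id}\overline{F_\pi}\big|\le\|R_0\|^2\beta^{2j-2}w^j\gamma^{3(b+1)}\theta^{(b-6)_+/2}\le\|R_0\|^2n^j\gamma^{3(b+1)}\theta^{(b-6)_+/2}. \tag{10}$$

If $R_0$ has rank one, the red closing edge splits into two unit vectors. One is contracted with the tensor at vertex 1, which belongs to no chosen pair. Lemma 1(a) then gives a further factor $\theta$ in (10).

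*Step 4: summation.* Since $G\ge2$ and $G\theta^{1/2}\le1/2$,
$$\sum_{b\ge0}G^{b+1}\theta^{(b-6)_+/2}\le3G^7.$$
Combining this with (8)–(10) proves both claims. ∎

We use the lemma through the following expansion. Take the trace of a product of fixed matrices and factors of the form $X_iX_i^\top-A$, averaged over distinct indices. Write each random factor as its mean plus $Z_i$, and multiply out. The result is the expectation plus one statistic $H_j$ for each nonempty set of $j$ positions. The matrices $R_a$ are the products of the fixed matrices and means lying between these positions, read cyclically.

Let $\Gamma$ denote a quantity bounded by $C(\log2nJ)^C$, which may change from line to line. For $\beta=1$, the second condition in (7) follows from the first. Suppose that $j=O(\log2nJ)$ and that $N$ exceeds a suitable $\Gamma$. By homogeneity,
$$\|H_1\|_{L^2}\le\|R_0\|_F,\qquad\|H_j\|_{L^2}\le\Gamma\prod_{a=0}^{j-1}\|R_a\|\quad(j\ge2). \tag{11}$$
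If $R_0$ has rank at most one, the second bound holds for all $j\ge1$ with an extra factor $\theta^{1/2}$.

**Proof of Proposition 2.** We may assume that $N$ exceeds any prescribed quantity of the form $\Gamma$, since otherwise the claim is vacuous for large $C$. In particular $n$ and $q$ are large, and the condition on $G$ holds in every use of Lemma 2 below. Put $\Delta=\Sigma-A$ and $L=\|\Delta\|$.

*Step 1: the low-degree statistic.* In the expansion of $W_r$, the terms with $j\ge2$ have total $L^2$ norm at most
$$\Gamma(\sigma+1)^2(L+1)^r\le4\Gamma\sigma\sqrt n\,(L+1)^r.$$
In each of the $r+2$ terms with $j=1$, the matrix $R_0$ retains a factor $\Sigma$. Hence $\|R_0\|_F\le\sigma\sqrt n\,(L+1)^r$. It follows that
$$n^{-1}\|W_r-\operatorname{tr}(\Sigma^2\Delta^r)\|_{L^2}\le\Gamma N^{-1/2}(L+1)^r .$$

Define
$$\rho_0=\{\operatorname{tr}(\Sigma^2\Delta^r)/n\}^{1/r},\qquad\hat\rho=(|W_r|/n)^{1/r}.$$
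We have $\rho_0\le L$ because $\operatorname{tr}\Sigma^2\le n$. Since $r=O(\log q)$, we also have $(4/\eta)^{2r}\le\Gamma$. Chebyshev's inequality and subadditivity of $x\mapsto x^{1/r}$ give, with probability at least $1-\Gamma/N$,
$$|\hat\rho-\rho_0|\le\eta(L+1)/4. \tag{12}$$

*Step 2: the upper bound.* For unit vectors $x,y$, every $R_0$ in the expansion of $x^\top M_qy$ has rank at most one. Therefore
$$\|x^\top(M_q-\Delta^q)y\|_{L^2}\le\Gamma\theta^{1/2}\sum_{j=1}^q\binom qjL^{q-j}\le\Gamma\theta^{1/2}(L+1)^q. \tag{13}$$
Sum the squares over the entries and apply Markov's inequality. With probability at least $1-\Gamma\theta$,
$$\|M_q\|\le L^q+\|M_q-\Delta^q\|_F\le2J(L+1)^q.$$
Since $(2J)^{1/q}\le1+\eta$, this and (12) give $U(A)\le(1+\eta)(L+1)$.

*Step 3: reduction of the lower bound.* If $L\le1$, then $U(A)\ge1\ge L$. If $L>1$ and $1+\rho_0\ge(1-\eta/2)L$, then (12) gives $U(A)\ge(1-\eta)L$. It remains to treat the case
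$$L>1,\qquad1+\rho_0<(1-\eta/2)L .$$
These conditions are deterministic.

Put $\rho=\rho_0+\eta L/4$. Then $L-\rho>1+\eta/4$ and $\rho_0/\rho\le(1+\eta/4)^{-1}$. Let $P$ be the spectral projection of $\Delta$ for the eigenvalues of modulus greater than $\rho$. Since $P\preceq\Delta^r/\rho^r$,
$$\|P\Sigma\|_F^2=\operatorname{tr}(P\Sigma^2)\le n(\rho_0/\rho)^r\le nq^{-6}. \tag{14}$$

*Step 4: the noise cannot cancel the signal.* For complex $z$ with $|z|=L(1+1/q)$, let $R=(zI-\Delta)^{-1}$. This matrix equals its transpose and commutes with $P$. With $Q$ and $\Pi$ as in Lemma 1,
$$\|R\|\le q/L\le q,\qquad\|RQ\|\le(1+\eta/4)^{-1},$$
and
$$R\otimes\bar R=(RQ)\otimes(\bar RQ)+\Pi(R\otimes\bar R)\Pi .$$
Lemma 1(b) and (14) give, because $q$ is large,
$$\|\mathcal M^{1/2}(R\otimes\bar R)\mathcal M^{1/2}\|\le n\{(1+\eta/4)^{-2}+2\nu/q\}\le n.$$
Thus (7) holds with $\beta=q$.

Let $u$ be a unit eigenvector of $\Delta$ whose eigenvalue has modulus $L$. Expanding $R=\sum_{a\ge0}\Delta^az^{-a-1}$ and comparing coefficients shows that
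$$u^\top(M_q-\Delta^q)u=\sum_{j=1}^q\frac1{2\pi i}\oint_{|z|=L(1+1/q)}z^q\,H_j(Ruu^\top R;R,\dots,R)\,dz .$$
By Lemma 2(b) and Minkowski's inequality, its $L^2$ norm is at most
$$q\cdot4L^{q+1}\cdot\Gamma\theta^{1/2}(q/L)^2\le\Gamma\theta^{1/2}L^q.$$
So $|u^\top M_qu|\ge L^q/2$ with probability at least $1-\Gamma\theta$. On this event, $U(A)\ge2^{-1/q}L\ge(1-\eta)L$. ∎

**Proof of Theorem 1, Finite-Sample Result.** We may assume that $n$ is large and $K\le n$. Fix a split and condition on its training set.

Assumption 1 gives $\operatorname{Var}\{(v_{kl}^\top X)^2\}\le\nu\|\Sigma\|^2$. Put $e_n=C\|\Sigma\|\sqrt{\log n/n}$. By Chebyshev's inequality, each block mean is within $e_n$ of $v_{kl}^\top\Sigma v_{kl}$ with probability at least $3/4$. By Hoeffding's inequality, their median is within $e_n$ with probability at least $1-n^{-3}$.

Take a union bound over pairs, and apply Proposition 2 to each candidate. Write $L_k$ for the loss on this split. Note that $\|A_k-A_l\|\le d_k+d_l$ and $(1+\eta)/(1-\eta)\le1+\varepsilon$. We obtain, for all $k$ and $l$,
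$$\ell_k\le L_k+e_n,\qquad L_k\le L_l+\ell_k+\ell_l,\qquad L_k\le(1+\varepsilon)(\ell_k+t). \tag{15}$$

A union bound makes (15) hold on all splits. The inequalities are linear, so they hold for the averages over splits. The averaged scores satisfy $\ell_{\hat k}\le L_*+e_n$. Substituting this in the last two inequalities, with $l$ the oracle index, proves (3). ∎

**Proof of Theorem 1, High-Dimensional Asymptotic Result.** For each fixed $\varepsilon$, the failure probability tends to zero because $N\ge\min\{n,\operatorname{sr}(\Sigma)\}$. The last term of (3) is at most $C\tau\{\log n/\operatorname{sr}(\Sigma)\}^{1/2}=o(\tau)$. A diagonal argument lets $\varepsilon$ tend to zero. ∎

**Proof of Corollary 1.** The statistic $\hat F$ is unbiased for $\|\Sigma\|_F^2$. By (6) and Hoeffding's variance bound for U-statistics, its variance is at most $2\nu^2\|\Sigma\|_F^4/n_0$. By Proposition 1, with probability tending to one,
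$$\tau\le t\le(1+\varepsilon)^2\|\Sigma\|_F/\sqrt n$$
on every split. Given a training set, its value of $t$ is fixed, so (15) applies. Average over the splits and conclude as before. ∎

Both lower bounds use the following form of the second-moment calculation for spiked covariances (cf. Onatski et al., 2013; Perry et al., 2018).

**Lemma 3.** *Draw $u$ uniformly from the unit sphere of $\mathbb R^d$, and then draw $n$ observations from $N(0,I+\lambda uu^\top)$. Put $g=\max\{1,n/d\}$. For every test $\varphi$ with values in $[0,1]$, there are coefficients with $|c_k|\le g^{k/2}$ such that*
$$\mathbb E_\lambda\varphi=\sum_{k\ge0}c_k\lambda^k\qquad\text{for }|\lambda|<g^{-1/2}.$$

*Proof.* Let $\Lambda_\lambda$ be the likelihood ratio with respect to $\lambda=0$, and let $u'$ be an independent copy of $u$. Gaussian integration, followed by the formula for the moments of $(u^\top u')^2$, gives
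$$\mathbb E_0\Lambda_\lambda\Lambda_{\lambda'}=\mathbb E\{1-\lambda\lambda'(u^\top u')^2\}^{-n/2}=\sum_ka_k(\lambda\lambda')^k,$$
where
$$a_k=\prod_{i=0}^{k-1}\frac{(n/2+i)(1/2+i)}{(d/2+i)(1+i)}\le g^k .$$
Thus $\Lambda_\lambda\mapsto(\sqrt{a_k}\lambda^k)_k$ extends to a linear isometry from the closed span of the $\Lambda_\lambda$ into $\ell^2$. The functional $\Lambda\mapsto\mathbb E_0\varphi\Lambda$ has norm at most one. By the Riesz theorem, it is represented by a sequence of $\ell^2$ norm at most one. ∎

**Proof of Theorem 2.** Work on the first $d$ coordinates, padding all matrices with zeros. Put
$$\omega=t\sqrt{n/(d+11)},\qquad s=\min\{2a,\ \omega\sqrt{d/n}\}.$$
For $d_0$ large, $s\ge(1-\varepsilon/2)\min\{2a,t\}$. Take
$$A_\pm=(\omega\pm a)I_d,\qquad\Sigma_{x,u}=\omega I_d+xs\,uu^\top\quad(|x|<1,\ \|u\|=1).$$
These covariances have $d-1$ eigenvalues equal to $\omega$ and one in $(0,2\omega)$. Hence their stable rank is at least $(d-1)/4$. Proposition 1 with $\kappa=2$ gives $n\tau^2\le\omega^2(d+11)=nt^2$.

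For $x>0$, the losses of $A_+$ and $A_-$ are $a$ and $a+xs$. For $x<0$, they are $a+|x|s$ and $a$.

Let $p(x)$ be the probability of selecting $A_+$, averaged over uniform $u$. By Lemma 3, $p$ is a power series on $(-1,1)$ with coefficients in $[-1,1]$. The family of all such series is compact under locally uniform convergence.

Put $\mathcal I=[1-\varepsilon/2,\,1-\varepsilon/4]$. By the identity theorem, no member of the family equals $1$ on $\mathcal I$ and $0$ on $-\mathcal I$. By compactness, there is $c=c(\varepsilon)>0$ such that every member satisfies
$$\max\Big\{\max_{\mathcal I}|1-p|,\ \max_{-\mathcal I}|p|\Big\}\ge c .$$
So for some $x\in\mathcal I\cup-\mathcal I$ and some $u$, the worse candidate is selected with probability at least $c$. Its excess loss is $|x|s\ge(1-\varepsilon)\min\{2a,t\}$. ∎

**Proof of Theorem 3, sufficiency.** It is enough to estimate the loss of one candidate $A$ with error $o_P(1)$, uniformly.

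Fix $\varepsilon\in(0,1)$ and a polynomial $p(x)=\sum_ip_ix^i$ within $\varepsilon$ of $f$ on $[b_0,b_1]$. Put $D=p(\Sigma)-A$. Then $\|D\|_{(J)}$ is within $\varepsilon$ of the loss. The singular values $s_1\ge\dots\ge s_J$ of $D$ are at most $M'=2M+1$.

*Step 1: moments.* Expand $\operatorname{tr}D^{2k}$ into words in $\Sigma$ and $A$. Estimate each word by replacing its factors $\Sigma$ with matrices $X_iX_i^\top$ and averaging over distinct indices.

By Proposition 1, there is a constant $t\ge\max\{b_1,\tau\}$, and for this $t$ we have $N=n$. Apply (11) after rescaling, using $\|R_0\|_F\le\sqrt J\|R_0\|$. A word of length $O(\log J)$ with $l$ factors $\Sigma$ and $l'$ factors $A$ has $L^2$ error at most $\Gamma\sqrt J(b_1+t)^lM^{l'}$. The estimate of $\operatorname{tr}D^{2k}$ therefore has $L^2$ error at most
$$\Gamma\sqrt J\,C_1^{2k},\qquad C_1=2+M+\sum_i|p_i|(b_1+t)^i .$$

Let $k_0=\lfloor\log J/(16\log C_1)\rfloor$, so that $3^{k_0}\le C_1^{2k_0}\le J^{1/8}$. With probability tending to one, all the estimates for $1\le k\le k_0$ have error at most $J^{3/4}$.

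Choose a nonincreasing vector $\hat s\in[0,M']^J$ whose power sums $\sum_i\hat s_i^{2k}$ agree with these estimates to within $J^{3/4}$. Set $\hat s=0$ if there is none. On the event above such a vector exists, and
$$\Big|\sum_i\hat s_i^{2k}-\sum_is_i^{2k}\Big|\le2J^{3/4}\qquad(0\le k\le k_0). \tag{16}$$

*Step 2: from moments to norms.* For $x\ge0$ and $y\in[0,M']$, define
$$h_x(y)=\mathbb P\Big\{\operatorname{Bin}(k_0,\,y^2/M'^2)\ge k_0(x^2+\varepsilon^2/2)/M'^2\Big\}.$$
This is a polynomial of degree at most $k_0$ in $y^2/M'^2$. The absolute values of its coefficients sum to at most $3^{k_0}$. By Hoeffding's inequality, there is a constant $c_2>0$ such that, for large $J$,
$$h_x(y)\le J^{-c_2}\ \text{ for }y\le x,\qquad h_x(y)\ge1-J^{-c_2}\ \text{ for }y\ge x+\varepsilon.$$
Together with (16), this gives for every $x\ge0$
$$\#\{i:\hat s_i\ge x+\varepsilon\}\le\#\{i:s_i>x\}+2J^{1-c_2}+2J^{7/8}.$$

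For some $\alpha<1$ and all large $J$, the last two terms sum to at most $j_0=\lceil J^\alpha\rceil$. Taking $x=s_i$ shows that $\hat s_{i+j_0}\le s_i+\varepsilon$ whenever $i+j_0\le J$. The same holds with $s$ and $\hat s$ exchanged. Symmetric norms are monotone in the absolute values of the coordinates, so
$$\big|\,\|\operatorname{diag}\hat s\|_{(J)}-\|D\|_{(J)}\big|\le\varepsilon+M'\phi_J(\alpha).$$
The loss is thus estimated to within $2\varepsilon+o(1)$, uniformly. Let $\varepsilon\to0$ slowly, and select the candidate with the smallest estimate. ∎

**Proof of Theorem 3, necessity.** Suppose that $\phi_J(\alpha)\ge\phi>0$ along a subsequence. Put
$$a=\phi/4,\qquad\delta=\phi^2/24,\qquad k_1=\Big\lfloor\frac{(1-\alpha)\log J}{2\log(2e/\delta)}\Big\rfloor .$$

*Step 1: a skewed law with vanishing odd moments.* Let $y_0,\dots,y_{k_1}$ be equally spaced from $-\delta$ to $\delta$. Lagrange interpolation gives weights $c_i$ with $p(1)=\sum_ic_ip(y_i)$ for all polynomials $p$ of degree at most $k_1$. They satisfy
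$$\sum_i|c_i|\le\sum_i\frac{(k_1/\delta)^{k_1}}{i!\,(k_1-i)!}\le(2e/\delta)^{k_1}\le J^{(1-\alpha)/2}.$$
Let $\xi$ take the value $1$ with weight $1$ and the value $-\operatorname{sign}(c_i)y_i$ with weight $|c_i|$, normalized to total mass one. Its odd moments of order at most $k_1$ vanish. Also $\mathbb P(\xi=1)\ge J^{-(1-\alpha)/2}/2$, and $|\xi|\le\delta$ whenever $\xi\ne1$.

*Step 2: two indistinguishable priors.* Choose $x_0\in(b_0,b_1)$ with $f'(x_0)\ne0$. Let $\xi_i$ be i.i.d. copies of $\xi$, and let $u_i$ be the columns of an independent Haar orthogonal matrix. For a small constant $x>0$, put
$$\Theta=\sum_{i\le J/2}\xi_iu_iu_i^\top,\qquad\Sigma_\pm=x_0(I\pm x\Theta).$$
For small $x$, the Gaussian laws with these covariances belong to the model.

Pass from $\Sigma_+$ to $\Sigma_-$ by changing one sign at a time. At step $i$, condition on all $(\xi_l,u_l)$ with $l\le J/2$ and $l\ne i$. Then $u_i$ is uniform on the sphere of their orthogonal complement, which has dimension at least $J/2$. The components of the data along the other $u_l$ have the same law before and after the change, and they are independent of the remaining components. After scaling, the remaining components follow the model of Lemma 3 with $\lambda=\pm x\xi_i$.

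Let $g_0$ be a constant upper bound for $\max\{1,2n/J\}$. The first $k_1$ moments of $\xi$ and $-\xi$ agree. So if $x\sqrt{g_0}\le1/2$, Lemma 3 bounds the total variation distance at each step by
$$2\sum_{k>k_1}(x\sqrt{g_0})^k\le2(x\sqrt{g_0})^{k_1}.$$
The two marginal laws of the data are therefore within $J(x\sqrt{g_0})^{k_1}$ of each other. Since $k_1$ is of order $\log J$, this tends to zero when the constant $x$ is small enough.

*Step 3: the losses differ.* Put $\zeta=xx_0f'(x_0)$ and $A_\pm=\{f(x_0)\pm a\zeta\}I$, repeating a candidate if $K>2$. For small $x$,
$$\|A_\pm\|\le M,\qquad\|f(\Sigma_\pm)-f(x_0)I\mp\zeta\Theta\|\le\delta|\zeta|.$$
Let $P$ project onto the span of the $u_i$ with $\xi_i=1$. Then $\|\Theta-P\|\le\delta$. The rank of $P$ is binomial with mean at least of order $J^{(1+\alpha)/2}$. It therefore exceeds $\lceil J^\alpha\rceil$ with probability tending to one.

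On that event, define $\psi(y)=\|yP+a(I-P)\|_{(J)}$. This function is convex, with $\psi(0)\le a$ and $\psi(y)\ge\phi y$ for $y\ge0$. Hence
$$\psi(1+a)-\psi(1-a)\ge2a\,\frac{\psi(1-a)-\psi(0)}{1-a}\ge2a\Big(\phi-\frac a{1-a}\Big)\ge\frac{\phi^2}3 .$$

Under $\Sigma_+$, the losses of $A_+$ and $A_-$ are within $2\delta|\zeta|$ of $|\zeta|\psi(1-a)$ and $|\zeta|\psi(1+a)$, respectively. Under $\Sigma_-$, the roles are reversed. The wrong choice therefore costs at least $|\zeta|\phi^2/6$, a positive constant. By Step 2, every selector makes it with probability at least $1/2-o(1)$ under one of the two priors. ∎

**Remark 1 (computation).** The statistic $M_q$ can be approximated by color coding (Alon et al., 1995), as Hopkins and Steurer (2017) did for self-avoiding walks. Draw $q$ disjoint random groups of size $\lfloor n/q\rfloor$, and compute the mean of the $Y_i$ in each. Average the product of these means over all $q!$ orderings. A recursion over subsets of groups does this with $q2^q$ matrix products. Given the data, the result has expectation $M_q$.

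Its expansion is that of $M_q$, except that each $H_j$ is averaged only over tuples drawn from distinct groups. There are at least $n^j/(2e)^j$ such tuples, so the right side of (8) grows by at most a factor $(2e)^q$. Now average $\lceil(8e)^q\rceil$ independent repetitions. By (13), the $L^2$ error in any $x^\top M_qy$ is at most $\Gamma\theta^{1/2}\{(L+1)/2\}^q$. This is within the bounds used in Steps 2 and 4 of the proof of Proposition 2. The statistic $W_r$ is handled in the same way. The selector can thus be implemented with $VK^2(2nJ)^{O(1/\varepsilon)}$ arithmetic operations for fixed $\varepsilon$.
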